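\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\G{\mathcal{G}}
\def\O{\mathcal{O}}
\def\tr{{\rm tr}\,}
\def\dis{{\rm dis}}
\def\res{{\rm res}}

\title{Asymptotically optimal rank reduction for positive semidefinite constraints by local search, with application in sensor network localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a feasible system of $m$ equations $\<A_i,X\>=1$, $X\succeq0$, with positive semidefinite $A_i$, can be solved by local search over a factorization $X=RR^\top$ with $r\ge16$ columns. Let $J(t)=t-1-\log t$ and $L=\log(2+m/r^2)$. We construct an explicit smooth function of $R$, which treats two blocks of columns differently, such that every second order critical point satisfies
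\[
\max_i J(\<A_i,RR^\top\>)\le\big(1+\O(L^{-1/2}+r^{-1})\big)\,2L/r .
\]
For $m\ge r^2$, this matches the worst-case error of the best rank $r$ matrix up to a constant factor. The leading constant $2$ is sharp as $r$ and $m/r^2$ tend to infinity. We also consider sensor network localization with exact sensor-anchor distances and $m$ noisy sensor-sensor distances on an arbitrary graph. With $\O(\epsilon^{-2}\log m)$ extra dimensions, every second order critical point of a power stress on the feasible manifold has maximum logarithmic misfit within $\epsilon$ of the best possible in the semidefinite relaxation. A second local search lowers the number of extra dimensions to $\O(\epsilon^{-2}\log(2+\epsilon^4m))$ and keeps the anchor distances exact.
\end{abstract}

\section{Introduction}
\subsection{Rank reduction in semidefinite programming}
Our subject is the semidefinite feasibility problem
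\begin{equation}\label{P}
\text{find } X\in\mathbb S^n_+\ \text{ such that }\ \<A_i,X\>=1\quad\forall\, i\in[m].
\end{equation}
Throughout, the matrices $A_i$ are positive semidefinite, and \eqref{P} has a solution $X^*$ that is unknown to the algorithm. Graph realization and the Johnson--Lindenstrauss problem \cite{JL} have this form. Large instances are handled by writing $X=RR^\top$ with $R\in\R^{n\times r}$ and running a local method on $R$. We ask how much accuracy is lost when $r$ is small, and measure the loss by the \emph{distortion}
\[
\dis(X):=\max_{i\in[m]}J(\<A_i,X\>),\qquad J(t):=t-1-\log t,\quad J(0):=\infty .
\]
A small relative error $\epsilon$ corresponds to a distortion of about $\epsilon^2/2$. Let $D(m,r)$ be the supremum, over all $n$ and all feasible systems with at most $m$ constraints, of $\inf\{\dis(X):X\succeq0,\ {\rm rank}\,X\le r\}$.

One line of work bounds $D(m,r)$ by rounding a known solution. Barvinok \cite{Bar95} and Pataki \cite{Pat} showed that rank about $\sqrt{2m}$ loses nothing. Gaussian rounding, analyzed by Barvinok \cite{Bar02} and by So, Ye and Zhang \cite{SYZ}, gives distortion about $(2\log m)/r$. Recently, Jain \cite{Jain} settled a conjecture of Larsen and Nelson \cite{LN17} by a random walk that halves the rank. For rank one $A_i$, it replaces $\log m$ by
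\[
L:=\log(2+m/r^2),
\]
at the price of an unspecified constant factor.

A second line of work studies critical points of the factorized problem. Above the Barvinok--Pataki rank, second order critical points are optimal for generic costs under a smoothness assumption \cite{BM,BVB}, and this rank is essentially necessary \cite{WW}. At lower rank, Mei et al.\ \cite{Mei} proved an $\O(1/r)$ bound on the objective gap for max-cut type problems. For the maximum error over all constraints, Tsikouras, Caramanis and Tzamos \cite{TCT} found bad local minima. They recovered the Johnson--Lindenstrauss guarantee by optimizing over Gaussian distributions from a prescribed starting point.

We show that, for a suitable objective, the worst critical point is asymptotically as good in the worst case as the best rank $r$ matrix. For $r\ge16$, we construct a smooth function $F$ from the $A_i$ alone such that \emph{every} second order critical point satisfies
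\begin{equation}\label{main}
\dis(RR^\top)\le\big(1+\O(L^{-1/2}+r^{-1})\big)\frac{2L}{r}
\end{equation}
(Theorem~\ref{thm-main}). The theorem also covers inexact critical points. A matching lower bound (Theorem~\ref{thm-low}) shows that $D(m,r)$ is of order $L/r$ for all $m\ge r^2$, and that
\begin{equation}\label{asym}
D(m,r)=(2+o(1))\,\frac{\log(m/r^2)}{r}\qquad\text{as } r\to\infty \text{ and } m/r^2\to\infty .
\end{equation}
If moreover $L=o(r)$, the optimal relative error is thus $(2+o(1))\sqrt{L/r}$. The usual objectives $\sum_i\varphi(\<A_i,RR^\top\>)$, with $\varphi$ smooth, convex and uniquely minimized at $1$, cannot achieve \eqref{main}. At $m=r^2$ each of them loses a factor of order $\log r$ (Proposition~\ref{prop-sep}).

The function $F$ breaks the rotational symmetry of the factorization. We split $R=[U,W]$ and measure the error of $U$ relative to the part of each constraint that $W$ leaves unfilled. If $W$ has full rank, there are of order $r^2$ ways to move mass from $W$ into $U$. This is enough to find negative curvature while holding a small multiple of $r^2$ of the worst constraints fixed to first order. If $W$ is rank deficient, its free column allows a comparison with $X^*$.

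Several ingredients have precedents. Freezing the worst constraints comes from discrepancy theory \cite{LM,Jain}, and Pesenti and Vladu \cite{PV} combine it with a regularized maximum. The use of a free column is standard \cite{BM,Jou}, and Burer and Monteiro \cite{BM} add a determinant to the objective to create one. Unequal column weights go back at least to Brockett \cite{Bro}.

\subsection{Sensor network localization}
Our starting point is the treatment of sensor network localization (SNL) by Tang, Toh, Xiao and Ye \cite{TTXY}. There are $n$ sensors and some anchors $a_k\in\R^d$. The sensor-anchor distances $d_{ik}$, $(i,k)\in\G$, are exact. The sensor-sensor distances $d_e>0$, $e\in\N$, may be noisy, and we write $m=|\N|$. With $h$ extra dimensions and $\hat a_k=(a_k,0)$, the feasible set is
\[
\M_h:=\{R\in\R^{n\times(d+h)}:\ \|R_i-\hat a_k\|=d_{ik}\ \ \forall\,(i,k)\in\G\}.
\]
They prove that $\M_h$ is a manifold and apply a Riemannian dimension-reduced second order method to
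\begin{equation}\label{SNL}
\min_{R\in\M_h}\ \frac12\sum_{e\in\N}\big(s_e(R)-d_e^2\big)^2-\rho(R),\qquad \rho(R):=\frac\lambda n\sum_{i<j}\|R_i-R_j\|^2,
\end{equation}
where $\lambda\ge0$ and $s_e(R):=\|R_i-R_j\|^2$ for $e=(i,j)$. Leaving $h$ unrestricted gives the semidefinite relaxation.

Citing the logarithmic rank bound of \cite{SYZ}, they take $d+h=20$ and report accurate solutions for up to $10^4$ sensors. That bound leaves two gaps. The rounded point violates the anchor constraints, so it does not lie on $\M_h$. Moreover, its existence says nothing about the points found by local search. The exact landscape results in \cite{CMRB,Cri,YZ} concern complete graphs with exact distances and no anchor constraints.

We close both gaps for arbitrary graphs, anchors and noise, after replacing the least squares loss by a power of the distance ratio. For $h\ge1296\log(8m)$, every second order critical point on $\M_h$ has maximum logarithmic misfit within $\O(\sqrt{\log(8m)/h})$ of the best possible in the relaxation (Theorem~\ref{thm-snl}). For \eqref{SNL} itself we bound the objective gap by $\O(1/h)$ times a natural scale (Corollary~\ref{cor-snl}). As in \cite{Mei}, the proof tests the Hessian on a random direction built from a solution of the relaxation. The new point is to make this direction tangent by a reflection that does not depend on the anchors, so that even very short edges keep a small relative error. Finally, \eqref{main} lowers the dimension to the optimal order (Theorem~\ref{thm-two}).

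\subsection{Organization}
Subsection~\ref{sec-not} fixes notation. Section~\ref{sec-model} constructs $F$, analyzes its critical points and proves the lower bounds. Section~\ref{sec-snl} treats SNL, and Section~\ref{sec-con} lists what remains open.

\subsection{Notations}\label{sec-not}
We write $\<\cdot,\cdot\>$ and $\|\cdot\|$ for the Frobenius inner product and norm, $R_i$ for row $i$ of $R$, and $e_j$ for a standard basis vector. A \emph{second order critical point} has zero gradient and positive semidefinite Hessian, in the Riemannian sense when the domain is a manifold. Logarithms are natural. The constants $C,C_1,C_2$ and those in $\O(\cdot)$ are absolute. We use the elementary bounds
\begin{equation}\label{Jb}
|t-1|\le\sqrt{2J(t)}+J(t)\quad(t>0),\qquad J(t)\ge(t-1)^2/4\quad(0<t\le2).
\end{equation}

\section{A two-block model for rank reduction}\label{sec-model}
\subsection{Preliminaries}
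Fix $r\ge16$ and $\delta\in[2/r,1/8]$, and put
\[
r_2=\lceil\delta r\rceil,\quad r_1=r-r_2,\quad \alpha=\frac{(1-6\delta)r}{2},\quad \kappa=(1+\delta)\alpha,\quad \mu=\delta^3r^2,\quad c=\frac2\alpha .
\]
We need a smooth substitute for the maximum and a loss for a single constraint. The first is an optimized certainty equivalent in the sense of \cite{BT}:
\[
\Psi(v):=\min_{\tau>\max_i v_i}\Big\{\tau-\frac1{\alpha\mu}\sum_{i=1}^m\log\big(1-e^{\alpha(v_i-\tau)}\big)\Big\},\qquad v\in\R^m .
\]

\begin{lemma}\label{lem-psi}
The function $\Psi$ is smooth and $\Psi(v)>\max_iv_i$. The entries of $w:=\nabla\Psi(v)$ are positive and sum to one. Moreover,
\begin{equation}\label{psi}
\nabla^2\Psi(v)\preceq{\rm diag}\big(\alpha w_i(1+\mu w_i)\big),\qquad
\max_iv_i\le\<w,v\>+\frac1\alpha\log\Big(1+\frac m\mu\Big).
\end{equation}
\end{lemma}
\begin{proof}
The expression in braces exceeds $\tau$, has positive second derivative in $\tau$, and tends to infinity at both ends of its domain. Its minimizer $\tau$ is therefore unique and smooth in $v$. Differentiation gives
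\[
w_i=\frac1{\mu(e^{\alpha(\tau-v_i)}-1)},\qquad\sum_iw_i=1,\qquad \nabla^2\Psi={\rm diag}(b)-\frac{bb^\top}{\sum_ib_i},
\]
where $b_i=\alpha w_i(1+\mu w_i)$. By Jensen's inequality,
\[
\alpha(\tau-\<w,v\>)=\sum_iw_i\log\Big(1+\frac1{\mu w_i}\Big)\le\log\Big(1+\frac m\mu\Big).\qedhere
\]
\end{proof}

Let $x,y\ge0$ be the contributions of the two blocks to one constraint, and put
\[
p=x+\delta y,\qquad \sigma=1-(1-\delta)y,\qquad z=p/\sigma .
\]
On the region $p>0$, $\sigma>0$, define the loss $v$ and an auxiliary function $g>0$ by
\[
v(x,y):=J(z)-c\log\sigma,\qquad g(x,y):=\frac{z+z^{-1}-2+c}{\sigma}.
\]
The subscripts $x,y,p,\sigma$ denote partial derivatives.

\begin{lemma}\label{lem-v}
The following hold on this region:
\begin{itemize}
\item[(i)] $J(x+y)\le v\le g$;
\item[(ii)] $v_y-v_x=(1-\delta)g$ and $v_y-xv_x-yv_y=c-\delta g$;
\item[(iii)] $v_{xx}>0$ and $x(v_{xx}+\kappa v_x^2)\le(\kappa+1)g$;
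\item[(iv)] $|v_y|\le rg$ and $|v_{yy}|\le r^2g^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q=z+z^{-1}-2=J(z)+J(1/z)$. We have $\sigma\in(0,1]$ and $x+y=\sigma z+(1-\sigma)$. Convexity gives $J(x+y)\le\sigma J(z)\le v$. Also $J(z)\le Q/\sigma$ and $-\log\sigma\le1/\sigma$, which proves (i).

As a function of $(p,\sigma)$, the loss is $v=p/\sigma-1-\log p+(1-c)\log\sigma$. Hence
\[
v_p=\frac{1-z^{-1}}\sigma,\qquad v_\sigma=\frac{1-z-c}\sigma,\qquad v_p+v_\sigma=-g,\qquad pv_p+\sigma v_\sigma=-c .
\]
Now $v_x=v_p$ and $v_y=\delta v_p-(1-\delta)v_\sigma=v_p+(1-\delta)g=-v_\sigma-\delta g$. Moreover, $xv_x+yv_y=pv_p+(\sigma-1)v_\sigma=-c-v_\sigma$. This proves (ii).

For (iii), use $v_{xx}=1/p^2$, $x\le p$, $z^{-1}\le Q+2$ and $2\le(\kappa+1)c$:
\[
x(v_{xx}+\kappa v_x^2)\le\frac{z^{-1}+\kappa Q}{\sigma}\le\frac{(\kappa+1)Q+2}{\sigma}\le(\kappa+1)g .
\]

For (iv), let $M=(z+z^{-1}+c)/\sigma=g+2/\sigma$. Since $g\ge c/\sigma$, we have $M\le(1+\alpha)g\le rg/2$. Clearly $|v_y|\le|v_p|+|v_\sigma|\le M$. Finally, $\sigma^2(v_{pp},v_{p\sigma},v_{\sigma\sigma})=(z^{-2},-1,2z-1+c)$, so $|v_{yy}|\le(z^{-2}+2z+2+c)/\sigma^2\le2M^2$.
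\end{proof}

\subsection{Critical points of the model}
Write $R=[U,W]$ with $U\in\R^{n\times r_1}$ and $W\in\R^{n\times r_2}$. Let $x_i=\<A_i,UU^\top\>$ and $y_i=\<A_i,WW^\top\>$. Our model is
\begin{equation}\label{model}
\min_{R\in\Omega}\ F(R):=\Psi\big(v(x_1,y_1),\ldots,v(x_m,y_m)\big),
\end{equation}
where $\Omega$ is the open set on which all $m$ losses are defined. It contains $[U,0]$ for almost every $U$.

The minimum is attained. Indeed, on a sublevel set each $v(x_i,y_i)$ is bounded above, so $(x_i,y_i)$ stays in a compact part of the region. Also, $F$ depends only on the projection of $R$ onto the range of $\sum_iA_i$, and there $\sum_i(x_i+y_i)$ is a squared norm.

Fix $R\in\Omega$. A superscript $i$ means evaluation at $(x_i,y_i)$, and $w=\nabla\Psi(v^1,\ldots,v^m)$. Define
\[
S=\sum_iw_iv_x^iA_i,\qquad T=\sum_iw_iv_y^iA_i,\qquad B=\sum_iw_ig^iA_i\succeq0 .
\]
By Lemma~\ref{lem-v}(ii),
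\begin{equation}\label{grad}
\nabla F(R)=2[SU,TW],\qquad T-S=(1-\delta)B .
\end{equation}
Let $\eta=\max\{0,-\lambda_{\min}(\nabla^2F(R))\}$ and
\[
\res(R):=\|\nabla F(R)\|\,\|R\|+\eta\,(\|R\|^2+\tr X^*).
\]
This residual vanishes at second order critical points. The next lemma says that a small residual forces $W$ to be nearly rank deficient.

\begin{lemma}\label{lem-rank}
The matrix $\Lambda:=W^\top BW$ satisfies $\lambda_{\min}(\Lambda)\le r\,\res(R)/2$.
\end{lemma}
\begin{proof}
We may assume $\ell:=\lambda_{\min}(\Lambda)>0$. Put $\widetilde W=W\Lambda^{-1/2}$, so that $\widetilde W^\top B\widetilde W=I_{r_2}$. By \eqref{psi}, the second derivative in a direction $[V,0]$ satisfies
\begin{equation}\label{hessU}
-\frac\eta2\|V\|^2\le\<SV,V\>+2\sum_iw_i\big(v_{xx}^i+\alpha(1+\mu w_i)(v_x^i)^2\big)\<A_iU,V\>^2 .
\end{equation}
Call $i$ \emph{heavy} if $\mu w_i>\delta$, and \emph{light} otherwise. There are at most $\mu/\delta=\delta^2r^2$ heavy indices. Thus the space
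\[
\mathcal V=\{G\in\R^{r_2\times r_1}:\ \<A_iU,\widetilde WG\>=0\text{ for all heavy }i\}
\]
has dimension $N\ge r_1r_2-\delta^2r^2\ge r_2\big((1-2\delta)r-1\big)$.

Let $G\in\mathcal V$ have unit norm, and let $V=\widetilde WG$. Then $\|V\|^2\le\|R\|^2/\ell$, and \eqref{grad} gives
\[
\<SV,V\>=\<TV,V\>-(1-\delta)\le\frac{\|\nabla F(R)\|\,\|R\|}{2\ell}-(1-\delta).
\]
Substituting in \eqref{hessU} yields
\begin{equation}\label{oneG}
1-\delta-\frac{\res(R)}{2\ell}\le2\sum_{i\ {\rm light}}w_i\big(v_{xx}^i+\kappa(v_x^i)^2\big)\<\widetilde W^\top A_iU,G\>^2 .
\end{equation}
We sum \eqref{oneG} over an orthonormal basis of $\mathcal V$. Bessel's inequality and $A_i\succeq0$ give
\[
\sum_G\<\widetilde W^\top A_iU,G\>^2\le\|\widetilde W^\top A_iU\|^2\le x_i\<A_i,\widetilde W\widetilde W^\top\>.
\]
By Lemma~\ref{lem-v}(iii), it follows that
\[
(1-\delta)N-\frac{N\,\res(R)}{2\ell}\le2(\kappa+1)\<B,\widetilde W\widetilde W^\top\>=2(\kappa+1)r_2 .
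\]
Now $(1-\delta)N\ge r_2((1-3\delta)r-1)$ and $2(\kappa+1)\le(1-5\delta)r+2$. Therefore $N\,\res(R)/(2\ell)\ge r_2(2\delta r-3)\ge r_2$. Since $N\le rr_2$, the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Suppose that $A_1,\ldots,A_m\succeq0$, that \eqref{P} is feasible, and that $r\ge16$ and $\delta\in[2/r,1/8]$. Then every $R\in\Omega$ satisfies
\begin{equation}\label{bound}
\dis(RR^\top)\le\frac{2(L+3/\delta)}{(1-6\delta)\,r}+r^7\,\bar g\,\res(R),
\end{equation}
where $\bar g:=\max_ig^i$ is bounded on every sublevel set of $F$. In particular, for $\delta=\min\{1/8,\max\{2/r,L^{-1/2}\}\}$, every second order critical point of \eqref{model} satisfies \eqref{main}.
\end{theorem}
\begin{proof}
Let $\xi$ be a unit eigenvector for the smallest eigenvalue of $\Lambda$. By Lemma~\ref{lem-v}(iv) and $(1+\alpha)(1+\mu)\le r^3/2$,
\[
|v_{yy}^i|+\alpha(1+\mu w_i)(v_y^i)^2\le r^5\bar g\,g^i/2 .
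\]
Hence, for $u\in\R^n$, the second derivative in the direction $[0,u\xi^\top]$ gives
\[
-\frac\eta2\|u\|^2\le u^\top Tu+r^5\bar g\sum_iw_ig^i(u^\top A_iW\xi)^2 .
\]
We have $(u^\top A_iW\xi)^2\le(u^\top A_iu)(\xi^\top W^\top A_iW\xi)$. Take $u$ Gaussian with mean zero and covariance $X^*$, so that $\E\,u^\top A_iu=1$. Taking expectations and using Lemma~\ref{lem-rank},
\begin{equation}\label{TX}
\<T,X^*\>\ge-\frac\eta2\tr X^*-r^5\bar g\,\lambda_{\min}(\Lambda)\ge-\frac\eta2\tr X^*-\frac{r^6\bar g}2\res(R).
\end{equation}
On the other hand, \eqref{grad} and Lemma~\ref{lem-v}(ii) give the identity
\begin{equation}\label{id}
\<T,X^*\>-\frac12\<\nabla F(R),R\>=\sum_iw_i(v_y^i-x_iv_x^i-y_iv_y^i)=c-\delta\sum_iw_ig^i .
\end{equation}
Combining \eqref{TX} and \eqref{id}, and using $1/\delta\le r/2$ and $\bar g\ge c\ge4/r$, we get
\[
\sum_iw_ig^i\le\frac c\delta+\frac{1+r^6\bar g}{2\delta}\res(R)\le\frac2{\alpha\delta}+r^7\bar g\,\res(R).
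\]
By Lemma~\ref{lem-v}(i) and \eqref{psi},
\[
\dis(RR^\top)\le\max_iv^i\le\frac1\alpha\Big(\log\Big(1+\frac m\mu\Big)+\frac2\delta\Big)+r^7\bar g\,\res(R).
\]
Since $\log(1+m/\mu)\le L+3\log(1/\delta)\le L+1/\delta$, this proves \eqref{bound}. The boundedness of $\bar g$ follows from the compactness noted after \eqref{model}. For the stated $\delta$ we have $(1-6\delta)^{-1}\le1+24\delta$ and $1/\delta\le\max\{8,\sqrt L\}$, which gives \eqref{main}.
\end{proof}

\subsection{Optimality of the model}
We first show that \eqref{main} cannot be improved by any choice of a rank $r$ matrix. Random constraint vectors were used for this purpose in \cite{LN16}, and sharp tail estimates of the following kind appear in \cite{BGK}. We need a version in which $n/r$ stays small.

\begin{lemma}\label{lem-tail}
Let $\theta\ge1$, $K=1+\lceil8(\theta+1)^2\rceil$ and $n=Kr+2$, and let $u$ be uniform on the unit sphere of $\R^n$. Every $X\succeq0$ of rank at most $r$ satisfies
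\[
\mathbb P\big(J(u^\top Xu)>2\theta/r\big)\ge\frac{e^{-\theta}}{C(\theta+1)} .
\]
\end{lemma}
\begin{proof}
Let $P$ project orthogonally onto an $r$-dimensional subspace containing the range of $X$, and put $Z=K\|Pu\|^2$. Then $u^\top Xu=YZ$, where $Y\ge0$ depends only on $Pu/\|Pu\|$ and is independent of $Z$. We have $J(YZ)\ge J(Z)$ when $Y,Z\ge1$ and when $Y,Z\le1$. It therefore suffices to bound below the probability that $J(Z)>2\theta/r$, separately for $Z>1$ and for $Z<1$.

The variable $\|Pu\|^2$ has the beta distribution with parameters $r/2$ and $(n-r)/2$. Thus the density of $Z$ with respect to $dt/t$ is proportional to
\[
\psi(t)=t^{r/2}\Big(1-\frac{t-1}{K-1}\Big)^{(K-1)r/2}\le e^{-rJ(t)/2},\qquad0<t<K .
\]
By Stirling's formula, $\int\psi(t)\,dt/t\le(2e/r)^{r/2}\Gamma(r/2)=\O(r^{-1/2})$.

The set where $2\theta/r<J(t)<2(\theta+1)/r$ consists of one interval on each side of $1$. On both, \eqref{Jb} gives $|t-1|\le4(\theta+1)/\sqrt r$. Using $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$, we get there
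\[
\psi(t)\ge\exp\Big(-\frac{rJ(t)}2-\frac{r(t-1)^2}{2(K-1)}\Big)\ge e^{-\theta-2}.
\]
Since $tJ'(t)=t-1$, each interval has $dt/t$-measure at least $1/(2\sqrt r(\theta+1))$. The result follows.
\end{proof}

\begin{theorem}\label{thm-low}
For $r\ge16$ and $m\ge r^2$,
\[
D(m,r)\ge\max\Big\{\frac1{Cr},\ \frac2r\big(L-6\log L-C\big)\Big\}.
\]
Consequently, $D(m,r)$ is of order $L/r$ in this range, and \eqref{asym} holds.
\end{theorem}
\begin{proof}
Both examples have $X^*=I_n$ and $A_i=u_iu_i^\top$ with unit vectors $u_i$.

First take $n=\lceil1.2r\rceil$ and the $n(n+1)/2\le r^2$ vectors $e_j$ and $(e_j+e_l)/\sqrt2$, $j<l$. Suppose $X$ has rank at most $r$ and $|u_i^\top Xu_i-1|\le\epsilon$ for all $i$. Then all entries of $X-I_n$ are at most $2\epsilon$ in absolute value, so $n-r\le\|X-I_n\|^2\le4\epsilon^2n^2$. Together with \eqref{Jb}, this gives $D(m,r)\ge1/(Cr)$.

For the second bound we use the $\epsilon$-net theorem \cite{BEHW}. For a probability measure on $\R^N$ and $\pi\in(0,1)$, it gives $\O((N/\pi)\log(2/\pi))$ points of the support that meet every open halfspace of measure at least $\pi$. Apply it to the law of $uu^\top$ in Lemma~\ref{lem-tail}, with $N=n^2$ and $\pi$ equal to half of the bound in that lemma. For each $X$, the event in the lemma is described by two halfspaces, one of which has measure at least $\pi$. We obtain a system with at most $C_1r^2(\theta+1)^6e^\theta$ constraints for which every $X\succeq0$ of rank at most $r$ has $\dis(X)>2\theta/r$.

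Take $\theta=L-6\log L-C_2$ with $C_2$ large. Since $e^L\le3m/r^2$, the system has at most $m$ constraints whenever $\theta\ge1$. If $\theta<1$, the second bound is trivial for $C\ge C_2+1$. The last assertion follows by applying Theorem~\ref{thm-main} to a minimizer of \eqref{model}.
\end{proof}

Next we show that a separable convex loss cannot replace $F$.

\begin{proposition}\label{prop-sep}
Let $\varphi:(0,\infty)\to\R$ be convex and $C^2$, with unique minimizer $1$. Suppose $N:=\lfloor m/(2r)\rfloor-2\ge8$. There is a feasible system \eqref{P} for which $\sum_i\varphi(\<A_i,RR^\top\>)$ has a second order critical point $R\in\R^{n\times r}$ with
\[
\dis(RR^\top)\ge\min\Big\{\frac1{16},\frac{\log N}{32r}\Big\}.
\]
\end{proposition}
\begin{proof}
Let $n=r+1$, $X^*=e_ne_n^\top$ and $R=[I_r;0]$. To a \emph{level} $t>0$ we attach the $2r$ matrices $uu^\top$ with $u=e_n\pm\sqrt t\,e_j$, $j\in[r]$. Each has value $1$ at $X^*$ and value $t$ at $RR^\top$. We use at most $N+2$ levels, with repetition. The remaining constraints are copies of $e_1e_1^\top+e_ne_n^\top$, which contribute zero gradient and a positive semidefinite Hessian.

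Put $f(t)=t\varphi'(t)$. With sums on the right running over the levels,
\[
\sum_i\varphi'(\<A_i,RR^\top\>)A_i={\rm diag}\Big(2\sum f(t)\,I_r,\ 2r\sum\varphi'(t)\Big).
\]
Thus $R$ is critical if $\sum f(t)=0$. Since $\<R^\top u,V^\top u\>=tV_{jj}\pm\sqrt t\,V_{nj}$, the second derivative in a direction $V$ is then at least
\begin{equation}\label{sep}
4r\,\|V_n\|^2\sum\Big(\varphi'(t)+\frac2r\,t\varphi''(t)\Big).
\end{equation}

Let $\epsilon=\min\{1/2,\sqrt{\log N/(8r)}\}$. Choose $t_0\in\{1-\epsilon,1+\epsilon\}$ with the smaller value of $|f|$, and call this value $f_0>0$. Let $I$ be the interval from $1$ to the other of the two points. Along $I$, the function $|f|$ passes from $f_0/N$ to $f_0$. The mean value theorem for $\log|f|$ gives $t_1\in I$ with
\[
f_0/N\le|f(t_1)|\le f_0,\qquad f'(t_1)\ge|f(t_1)|(\log N)/\epsilon .
\]
As $t\varphi''=f'-f/t$ and $(\log N)/\epsilon\ge4$, we get $t_1\varphi''(t_1)\ge|f(t_1)|(\log N)/(2\epsilon)$.

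Use the level $t_0$ once and the level $t_1$ exactly $\lfloor f_0/|f(t_1)|\rfloor\le N$ times. By continuity, one more level in $I$ makes $\sum f(t)=0$. Then $\sum|f(t)|=2f_0$, and
\[
\sum\varphi'(t)=\sum f(t)(t^{-1}-1)\ge-4\epsilon f_0,\qquad \frac2r\sum t\varphi''(t)\ge\frac{f_0\log N}{2\epsilon r}\ge4\epsilon f_0 .
\]
So \eqref{sep} is nonnegative, and $\dis(RR^\top)\ge J(t_0)\ge\epsilon^2/4$.
\end{proof}

\section{Sensor network localization with exact anchor distances}\label{sec-snl}
The manifold $\M_h$ is a product over the sensors \cite[Section~3]{TTXY}. A sensor without anchors is free. For any other sensor, the differences of its constraints fix its projection $c_i$ onto the affine hull of its anchors. The constraints then fix its distance $\varrho_i$ from $c_i$. Neither $c_i$ nor $\varrho_i$ depends on $h$. If $\varrho_i=0$, the factor is a point. Otherwise it is a sphere, whose normal space at $R_i$ is spanned by the vectors $R_i-\hat a_k$, $(i,k)\in\G$.

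The following inequality does not depend on the number or the geometry of the anchors.

\begin{lemma}\label{lem-snl}
Let $f(R)=\sum_e\varphi_e(s_e(R))$ be a finite sum over pairs of sensors, with $\varphi_e$ of class $C^2$. Let $R$ be a second order critical point of $f$ on $\M_h$, $h\ge1$, and let $R^*\in\M_{h'}$ for some $h'\ge0$. With $s_e=s_e(R)$ and $s_e^*=s_e(R^*)$,
\begin{equation}\label{key}
\sum_e\varphi_e'(s_e)(s_e-s_e^*)\le\frac{208}h\sum_e\big(|\varphi_e'(s_e)|+s_e|\varphi_e''(s_e)|\big)(s_e+s_e^*).
\end{equation}
\end{lemma}
\begin{proof}
Write $R_i=(p_i,q_i)$ and $R_i^*=(p_i^*,q_i^*)$ with $p_i,p_i^*\in\R^d$. Put $z_i=(p_i^*-p_i,q_i,q_i^*)$ and
\[
y_i=(p_i^*-p_i,\,q_i^*),\qquad\xi_i=(p_i^*-p_i,\,-q_i),\qquad\zeta_i=(p_i^*-p_i,\,-q_i/2).
\]
These are images of $z_i$ under fixed linear maps of norm at most one. For $(i,k)\in\G$, both $R_i$ and $R_i^*$ are at distance $d_{ik}$ from the anchor. Hence $2\<p_i-a_k,p_i^*-p_i\>=\|q_i\|^2-\|y_i\|^2$, and so
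\begin{equation}\label{refl}
2\<R_i-\hat a_k,\xi_i\>=-\|z_i\|^2,\qquad2\<R_i-\hat a_k,\zeta_i\>=-\|y_i\|^2 .
\end{equation}

Let $G\in\R^{h\times(d+h')}$ have independent $N(0,1/h)$ entries. Define
\[
\gamma_i=\frac{2\<Gy_i,q_i\>}{\|z_i\|^2},\qquad E_i=\gamma_i\xi_i,\qquad b_i=\frac{4\|y_i\|^2\|q_i\|^2\|q_i^*\|^2}{h\|z_i\|^6}\,\xi_i,
\]
all taken to be zero when $z_i=0$. Set $V_i=(0,Gy_i)+E_i$ and $Z_i=\zeta_i-b_i$. Geometrically, $V_i$ is the part in $\R^{d+h}$ of the image of $(0,Gy_i,0)$ under the reflection that exchanges $(p_i,q_i,0)$ and $(p_i^*,0,q_i^*)$. Expanding gives $\|V_i\|^2=\|Gy_i\|^2-\gamma_i^2\|q_i^*\|^2$. Therefore \eqref{refl} implies
\begin{equation}\label{tang}
\<R_i-\hat a_k,V_i\>=0,\qquad2\<R_i-\hat a_k,Z_i\>=-\E\|V_i\|^2\qquad\forall\,(i,k)\in\G .
\end{equation}
If $\varrho_i=0$, then $z_i=0$ and $V_i=Z_i=0$. Hence $V$ is tangent to $\M_h$.

For every sensor whose factor is not a point, criticality gives $(\nabla f)_i=\sum_k\lambda_{ik}(R_i-\hat a_k)$ for some multipliers, with an empty sum for a free sensor. The Riemannian Hessian on $V$ equals $\nabla^2f[V,V]-\sum_{i,k}\lambda_{ik}\|V_i\|^2$. By \eqref{tang}, its expectation is $\E\nabla^2f[V,V]+2\<\nabla f,Z\>$. Writing $\Delta$ for the difference across the pair $e$, we obtain
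\begin{equation}\label{soc}
0\le\sum_e\varphi_e'(s_e)\big(\E\|\Delta V\|^2+2\<\Delta R,\Delta Z\>\big)+2\sum_e\varphi_e''(s_e)\,\E\<\Delta R,\Delta V\>^2 .
\end{equation}
Without the corrections $E_i$ and $b_i$, the first bracket would equal
\[
\|\Delta y\|^2+2\<\Delta R,\Delta\zeta\>=s_e^*-s_e .
\]

To bound the corrections, let $H$ be a $j$-linear map of norm at most $K$, with values in a normed space. The map
\[
z\mapsto H(z,\ldots,z)/\|z\|^{j-1}=H(z,z/\|z\|,\ldots,z/\|z\|),
\]
extended by zero at the origin, is continuous and has derivative of norm at most $jK$ elsewhere. It is therefore $jK$-Lipschitz. We apply this to three functions of $z_i$:
\begin{itemize}
\item $E_i$, as a square integrable random vector, with $j=3$ and $K=2/\sqrt h$;
\item $b_i$, with $j=7$ and $K=4/h$;
\item $\E\<(0,Gu),E_i\>=-2\<u,y_i\>\|q_i\|^2/(h\|z_i\|^2)$ for fixed $u$, with $j=3$ and $K=2\|u\|/h$.
\end{itemize}
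Let $\omega^2=2(s_e+s_e^*)$, so that $\|\Delta y\|\le\|\Delta z\|\le\omega$ and $\|\Delta R\|\le\omega$. Then
\[
\E\|\Delta E\|^2\le\frac{36\omega^2}h,\qquad\|\Delta b\|\le\frac{28\omega}h,\qquad\big|\E\<(0,G\Delta y),\Delta E\>\big|\le\frac{6\omega^2}h .
\]
So the first bracket in \eqref{soc} differs from $s_e^*-s_e$ by at most $(36+56+12)\omega^2/h$. Also $\E\<\Delta q,G\Delta y\>^2\le s_e\omega^2/h$, which gives $\E\<\Delta R,\Delta V\>^2\le49s_e\omega^2/h$. Substituting these bounds in \eqref{soc} proves \eqref{key}.
\end{proof}

The lemma applies directly to the model of \cite{TTXY}.

\begin{corollary}\label{cor-snl}
Let $f$ be the objective of \eqref{SNL}, and suppose that its semidefinite relaxation has an optimal configuration $R^*$. If $h\ge C$, every second order critical point $R$ of \eqref{SNL} satisfies
\[
f(R)-f(R^*)\le\frac Ch\,\Sigma,\qquad \Sigma:=\rho(R^*)+\sum_{e\in\N}\big(d_e^4+s_e(R^*)^2\big).
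\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem-snl}, listing the quadratic and the linear terms of $f$ separately. Let $\Gamma=\sum_{e\in\N}(s_e-s_e^*)^2$. The left side of \eqref{key} equals $f(R)-f(R^*)+\Gamma/2$. The right side is at most
\[
\frac{208}h\Big(\sum_{e\in\N}(2s_e+d_e^2)(s_e+s_e^*)+\rho(R)+\rho(R^*)\Big).
\]
Since $f(R)\ge f(R^*)\ge-\rho(R^*)$, we have $\rho(R)\le\rho(R^*)+\frac12\sum_{e\in\N}(s_e-d_e^2)^2$. The right side is therefore $\O((\Gamma+\Sigma)/h)$. For large $h$, the term in $\Gamma$ is absorbed on the left.
\end{proof}

To control each measured distance separately, define the \emph{misfit}
\[
\nu(R):=\max_{e\in\N}\big|\log(s_e(R)/d_e^2)\big|,\qquad\nu^*:=\inf\{\nu(R^*):\ R^*\in\M_{h'},\ h'\ge0\}.
\]
Thus $\nu^*$ is the best misfit in the semidefinite relaxation, and it is at most the misfit of the true positions. We replace the objective of \eqref{SNL} by the \emph{power stress}
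\begin{equation}\label{power}
f_\beta(R):=\sum_{e\in\N}\big(t_e^\beta+t_e^{-\beta}\big),\qquad t_e:=s_e(R)/d_e^2,
\end{equation}
defined on the open part of $\M_h$ where all $t_e>0$.

\begin{theorem}\label{thm-snl}
Suppose $\nu^*<\infty$, $h\ge1296\log(8m)$ and $\beta=\sqrt{h\log(8m)}/36$. Then $f_\beta$ attains its minimum on $\M_h$, and every second order critical point $R$ satisfies
\[
\nu(R)\le\nu^*+71\sqrt{\log(8m)/h}.
\]
\end{theorem}
\begin{proof}
Fix $R^*\in\M_{h'}$ with $\nu(R^*)<\infty$. Replace the vectors $q_i^*$ by vectors in $\R^h$ with the same norms and distinct directions. This gives a point in the domain of $f_\beta$. Sublevel sets are compact up to translations of connected components without anchors, so the minimum is attained.

We have $\beta\ge2$ and $\theta:=416\beta/h\le1/3$. The summands of \eqref{power} satisfy
\[
s_e\varphi_e'=\beta(t_e^\beta-t_e^{-\beta}),\qquad s_e|\varphi_e'|+s_e^2|\varphi_e''|\le2\beta^2(t_e^\beta+t_e^{-\beta}).
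\]
With $\omega_e=s_e^*/s_e$, Lemma~\ref{lem-snl} gives
\[
\sum_e(t_e^\beta-t_e^{-\beta})(1-\omega_e)\le\theta\sum_e(t_e^\beta+t_e^{-\beta})(1+\omega_e).
\]
Let $\chi=(1+\theta)/(1-\theta)\le1+3\theta\le2$. Rearranging,
\[
\sum_e\Big(t_e^\beta(1-\chi\omega_e)+\chi t_e^{-\beta}(\omega_e/\chi-1)\Big)\le0 .
\]
Put $K=\chi\exp(\nu(R^*))$, $u_e=t_e/K$ and $\bar u_e=1/(Kt_e)$. Then $\chi\omega_e\le1/u_e$ and $\omega_e/\chi\ge\bar u_e$. Dividing by $K^\beta$, we get
\[
\sum_eu_e^{\beta-1}(u_e-1)+\sum_e\chi\,\bar u_e^{\beta}(\bar u_e-1)\le0 .
\]
Each of these $2m$ terms is at least $-2/\beta$. A term whose variable $u$ exceeds $\exp(1/\beta)$ is at least $u^\beta/(2\beta)$. Hence $u_e^\beta\le8m$ and $\bar u_e^\beta\le8m$ for all $e$, and
\[
\nu(R)\le\log K+\frac{\log(8m)}\beta\le\nu(R^*)+3\theta+\frac{\log(8m)}\beta\le\nu(R^*)+71\sqrt{\frac{\log(8m)}h}.
\]
Taking the infimum over $R^*$ completes the proof.
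\end{proof}

A second local search, now on \eqref{model}, compresses the extra coordinates without leaving the feasible set.

\begin{theorem}\label{thm-two}
Let $R\in\M_{h'}$, $0<\epsilon<1$ and $h\ge C\epsilon^{-2}\log(2+\epsilon^4m)$. There is an explicit system \eqref{P} with $3m$ constraints such that every second order critical point of \eqref{model}, with $r=h$ and $\delta=1/8$, yields by row normalization a point $R'\in\M_h$ with
\[
\exp(-\epsilon)\,s_e(R)\le s_e(R')\le\exp(\epsilon)\,s_e(R)\qquad\forall\,e\in\N .
\]
\end{theorem}
\begin{proof}
Write $R_i=(p_i,q_i)$, and assume $h'\ge2$ by adding zero columns. For each $(i,j)\in\N$, choose a plane through the origin of $\R^{h'}$ containing $q_i$ and $q_j$, with orthonormal basis $u_1,u_2$. Impose $u^\top Xu=1$ for $u=u_1$, $u_2$ and $(u_1+u_2)/\sqrt2$. This system has the solution $I_{h'}$.

Let $Y\in\R^{h'\times h}$ be a second order critical point, and put $\eta=\sqrt{\log(2+m/h^2)/h}$. We have $h\ge\epsilon^{-2}$, so $\eta\le\epsilon/\sqrt C$. By Theorem~\ref{thm-main} and \eqref{Jb}, the restriction $P$ of $Y^\top$ to each chosen plane satisfies $P^\top P=I+\O(\eta)$. In particular $P=O+\O(\eta)$ for an isometry $O$.

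Define $R_i'=(p_i,\Phi(q_i))$, where $\Phi(q)=\|q\|\,Y^\top q/\|Y^\top q\|$ and $\Phi(0)=0$. For a sensor in no edge, use any vector of norm $\|q_i\|$ instead. Since $p_i$ and $\|q_i\|$ are unchanged, $R'\in\M_h$.

On a chosen plane, $\Phi(q)=\phi(q)Pq$ with $\phi(q)=\|q\|/\|Pq\|=1+\O(\eta)$, and
\[
\nabla\phi(q)=\phi(q)\Big(\frac q{\|q\|^2}-\frac{P^\top Pq}{\|Pq\|^2}\Big)=\O(\eta/\|q\|).
\]
Thus $\Phi-O$ is $\O(\eta)$-Lipschitz on the plane, and $\|\Phi(q_i)-\Phi(q_j)\|=(1+\O(\eta))\|q_i-q_j\|$. The claim follows for $C$ large.
\end{proof}

Applying Theorem~\ref{thm-snl} and then Theorem~\ref{thm-two}, each with accuracy $\epsilon/2$, gives misfit at most $\nu^*+\epsilon$ with exact anchor distances in dimension $d+\O(\epsilon^{-2}\log(2+\epsilon^4m))$. This holds whichever second order critical points the two searches return. For fixed $d$, this order is optimal already for complete graphs without anchors. Indeed, for $n^{-1/2}\le\epsilon<1/2$, some $n$-point Euclidean sets need dimension $\Omega(\epsilon^{-2}\log(2+\epsilon^2n))$ to preserve all distances within a factor $1+\epsilon$ \cite{LN17,AK}.

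\section{Conclusion}\label{sec-con}
For feasible systems with positive semidefinite coefficients, $r\ge16$ and $m\ge r^2$, every second order critical point of the two-block model achieves the optimal worst-case order of distortion. It also achieves the sharp leading constant when $r$ and $m/r^2$ are large. For SNL with exact anchor distances, logarithmic rank suffices for local search on the power stress to fit the measurements almost as well as the semidefinite relaxation.

Several questions remain open. Our results need second order criticality, whereas the guarantees in \cite{TTXY} are of first order, and we have not derived an iteration bound from \eqref{bound}. The results of Section~\ref{sec-snl} control distances and objective values rather than positions, and their constants are too large to explain the particular choice $d+h=20$. We also do not know whether a single objective on $\M_h$ can achieve the dimension of Theorem~\ref{thm-two}.

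\end{document}
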